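# Paying to give information: three experimenters can approach the first best

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exponential bandit game of Keller, Rady and Cripps [2005] when actions and outcomes are private and every message is paid for by its sender. A message goes to a list of recipients of her choice, and is either blank or carries her verifiable record. At any positive cost, no message is sent in a pure Nash equilibrium. With two players, the same is true of every equilibrium whose messages reveal how much the sender has experimented. We show that, with three or more players, there are nevertheless mixed equilibria with payoffs arbitrarily close to the first best, at every prior and every discount rate. This requires that communication dates be frequent and that the cost be small given their frequency. It requires no mediator, transfers or public randomization. Under the same conditions, two players can approach the best equilibrium payoff of the game with free public observation.

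## 1 Introduction

Agents who try out the same new technology would each like to know how the others are faring. Think of a few laboratories that divide their time between a routine process and a promising catalyst. None of them can see the others' benches. A researcher can write to her colleagues, but a report takes time to prepare and teaches its author nothing. Once the catalyst has worked for her, she has nothing left to learn and no reason to write again.

The standard model of such situations is that of Keller, Rady and Cripps [2005] (KRC), in which one breakthrough proves that the risky arm is good. When everything is observed for free, players experiment too little. Hörner, Klein and Rady [2022] (HKR) show that the inefficiency survives when Markov strategies are replaced by arbitrary ones. In the frequent-action limit, the best equilibrium stops at the belief at which a single agent would stop.

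Marlats and Ménager [8] (MM) ask whether costly communication can reduce this inefficiency. They compare paying to exchange, to buy and to give information. The last technology appears to be the worst: they find no equilibrium with communication in Markov strategies, stationary or not. They close by asking what happens when costly messages need not disclose the sender's history, and whether a perfectly revealing equilibrium can exist.

In this paper we study the pay-to-give technology without the Markov restriction. Each message has a fixed cost, and the sender chooses its recipients and whether to attach her record. We obtain three results.

1) At any positive cost, nobody communicates in a pure Nash equilibrium. With two players, nobody communicates in a revealing equilibrium either, even a mixed one.

2) Two players whose prior is above the single-agent cut-off do communicate in a mixed equilibrium, if dates are frequent and the cost is small given their frequency. Their payoff approaches the HKR bound or exceeds it.

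3) With the same conditions on dates and cost, **three or more players can approach the first best at every prior**. This is our main result. It covers priors at which no isolated player would experiment at all.

Two obstacles stand in the way. First, nobody wants to pay for the last message. Second, a successful player never writes, so that every message discloses a failure. A player therefore cannot prove that she has worked while holding back what she has found.

We overcome the first obstacle with a conversation of unbounded random length, which continues only while both participants prove that they have *not* experimented. We overcome the second with a third player, who reports to a single broker and occasionally drops out. Her silence leaves the broker optimistic but unsure, hence still willing to pay for messages. The broker keeps this news to herself and uses it to reward the last experiments.

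The literature on strategic experimentation starts with Bolton and Harris [1999]. Several works obtain efficiency with *free* messages. Heidhues, Rady and Strack [2015] do so with observed actions and cheap talk, for sufficiently optimistic priors. Barnea, Schlisselberg and Mansour [2026] match the performance of any symmetric team policy in finite-horizon bandits, by having players verify actions before they share outcomes. We too exclude players whose record is deficient, but a positive cost destroys that two-step procedure. Bimpikis and Drakopoulos [2014] let a designer delay disclosure. Marlats and Ménager [2021] show that costly observation can improve on the symmetric equilibrium of KRC.

Our construction builds on three earlier ideas. Rosenberg, Solan and Vieille [2013] sustain costly exchanges of information by making them random and open-ended. Their players are patient and hold exogenous information about independent states, whereas ours must produce information about a common state. Renault, Solan and Vieille [2025], in a game with observed actions, use a stock of undisclosed outcomes to reward further experiments. Che and Hörner [2018] have a committed designer dilute good news in order to induce experimentation.

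Sections 2 and 3 present the model. Section 4 contains the impossibility results. Section 5 treats two players, and Section 6 three or more. Section 7 compares welfare, and Section 8 discusses what remains open.

## 2 Experimentation with exponential bandits

### 2.1 The model

**Arms.** Time is continuous and there are $N\ge2$ players, with discount rate $r>0$. At time $t$, a player puts a fraction $k_t\in[0,1]$ of her resource on a risky arm $R$, and the rest on a safe arm $S$ with flow payoff $s>0$. The risky arms are all good, with prior probability $p_0\in(0,1)$, or all bad. A bad arm pays nothing. A good arm yields lump sums, called breakthroughs, with mean flow $gk_t$, where $g>s$. We choose the unit of time so that breakthroughs arrive at rate $k_t$. They are independent across players given the state. Let $x_i(t)$ be the integral of player $i$'s allocation up to time $t$.

**Beliefs.** We represent a belief $p$ by its *index*
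$$y=\frac{p(g-s)}{(1-p)s},$$
and write $y_0$ for the index of the prior. Bayes' rule multiplies the index by the likelihood ratio of what is observed. Learning that an amount $x$ of experimentation has failed multiplies it by $e^{-x}$.

**Losses.** We write a player's normalized expected payoff as $p_0g+(1-p_0)s-(1-p_0)sL$, and call $L$ her *loss*. Apart from message costs, $L$ is her expected discounted use of $R$ in the bad state, plus $y_0$ times her expected discounted use of $S$ in the good state.

### 2.2 Benchmarks

For real $\nu\ge1$, let $y_\nu=r/(r+\nu)$.

**The planner.** KRC show that the first best has everybody use $R$ until the index falls to $y_N$. The loss per player is
$$\Lambda_N(y)=\begin{cases}y&\text{if }y\le y_N,\\ 1-(1-y_N)(y_N/y)^{r/N}&\text{if }y\ge y_N.\end{cases}$$
The loss of an isolated player is $\Lambda:=\Lambda_1$.

**Free public observation.** Suppose that actions and outcomes are public, and that each player picks an arm at regularly spaced dates. By Theorem 1 of HKR, as the spacing vanishes, the smallest average loss in perfect Bayesian equilibrium converges to
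$$\Lambda_N^{\rm pub}(y)=\begin{cases}y&\text{if }y\le y_1,\\ 1-(1-y_1)(y_1/y)^{r/N}&\text{if }y\ge y_1.\end{cases}$$

**Lemma 1.**

*(a) The function $\Lambda$ is continuously differentiable, concave, strictly increasing and smaller than 1. It is strictly concave on $[y_1,\infty)$, and $\Lambda(ye^{-a})\ge\Lambda(y)-a$ for $a\ge0$.*

*(b) If $\nu\ge1$, $y\ge y_\nu$ and $\tau\ge0$, then*
$$1-e^{-r\tau}+e^{-r\tau}\Lambda(y)\le\Lambda(ye^{\nu\tau}).$$
*Equality holds if $\nu=1$. The inequality is strict if $\nu>1$ and $\tau>0$.*

*Proof.* Part (a) follows from the formula, which gives $y\Lambda'(y)\le y_1<1$. For (b), let $z=ye^{\nu\tau}$. The derivative of $e^{r\tau}(1-\Lambda(z))$ with respect to $\tau$ has the sign of $r(1-\Lambda(z))-\nu z\Lambda'(z)$. This equals $r-(r+\nu)z$ for $z\le y_1$, and $(1-\nu)r(1-\Lambda(z))$ for $z\ge y_1$. ∎

## 3 Costly communication

**Messages.** Actions and breakthroughs are private. At the dates $\Delta,2\Delta,\dots$, the players simultaneously send any finite number of messages. Each message costs its sender $c>0$, discounted to the date of sending, whatever the number of recipients. The recipients see the sender and the list of recipients. Other players see nothing.

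A message is either *blank* or carries the sender's *record*, that is, her past actions and breakthroughs. Records are verifiable in the sense that a false one entails a fine larger than $g$, and so is never worth sending. At time 0 and after each date's messages, a player chooses her allocation for the coming period as a function of time and of her own breakthroughs. Players may randomize privately.

**Best responses.** A player who is certain that $R$ is good does best to use it forever and send nothing. We restrict attention to such behavior, both in equilibrium and when checking deviations. Let $Y_t$ be a player's index, $n_t$ the number of messages she sends, and $E_0$ the expectation in the bad state. Since $Y_t/y_0$ is the likelihood ratio of her observations,
$$L=E_0\Big[\int_0^\infty re^{-rt}\big(k_t+(1-k_t)Y_t\big)dt+\sum_te^{-rt}n_t\,m(Y_{t-})\Big],\qquad m(y):=\frac cs+\frac{cy}{g-s}.\tag{1}$$
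Continuation losses are defined in the same way.

**Lemma 2.** *Consider a player whose current index is $y$.*

*(a) If the likelihood ratio of the messages she will receive never falls below $e^{-a}$, her loss is at least $\Lambda(ye^{-a})$, even without message costs.*

*(b) Suppose that $y\le y_1$, that she sends and receives nothing for a time $\tau$, and that using $R$ during this time does not enlarge her later options. Then using $S$ during this time is her unique best choice.*

*Proof.* (a) Along each play in the bad state, the integral in (1) is at least the loss of an isolated player who starts from $ye^{-a}$ and takes the same actions.

(b) Let $H(z)$ be her least loss from time $\tau$ on, with index $z$ and all her options. Each continuation has a loss $Az+B$ with $A,B\ge0$, and using $S$ forever has loss $z$. Only continuations with $A\le1$ matter, so $H(z)-z$ is nonincreasing. Integrating by parts in (1), an allocation $k$ on $[0,\tau]$ leads to a loss of at least
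$$y+(r+1)\int_0^\tau e^{-rt}k_t(y_1-Y_t)\,dt+e^{-r\tau}\big(H(Y_{\tau-})-Y_{\tau-}\big).$$
The choice $k=0$ attains this bound and is its unique minimizer. ∎

**Equilibrium.** We describe equilibria by *protocols*. A protocol tells a player what to do as long as she has followed it. It also tells her which messages to expect (sender, list and content), given those she has sent and accepted. She accepts an expected message and discards any other. A message with the wrong record or the wrong list thus counts as missing.

In our protocols, each randomization has two outcomes. Moreover, whatever a player does, and until she is certain that $R$ is good, every pattern of accepted and missing messages has positive probability if the others comply. In most cases this is because the sender may have had a breakthrough.

**Lemma 3.** *If following such a protocol is a best response for each player, it is the outcome of a perfect Bayesian equilibrium (PBE).*

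*Proof.* The argument is familiar from games with private monitoring (Sekiguchi [1997]). Let each player believe that the others follow the protocol, and that discarded messages are accidents independent of everything else. Bayes' rule, applied to accepted messages, then determines her beliefs until she is certain that $R$ is good.

Consider a history without own breakthrough that is consistent with her prescribed behavior. Once discarded messages are deleted, it has positive probability, so her behavior is optimal there. After her own deviations, let her choose an optimal continuation. One exists because the histories of accepted messages are countable, the set of allocation paths for each period is weakly compact, the conditions for a record to be accepted are closed, and (1) is continuous.

These choices do not affect anyone else's incentives, since each player believes that the others have not deviated. ∎

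## 4 Paying to give information: when nobody pays

The first result is the counterpart, for history-dependent strategies, of Propositions 5 and 6 of MM.

**Proposition 1 (Pure or bounded communication).** *Let $c>0$. Almost surely, no message is sent in a Nash equilibrium that is pure, or in which there is a date after which messages have probability zero.*

*Proof of Proposition 1.* Suppose that no message is sent after date $t$. A player who should write at $t$ can omit her messages and act as she would have, saving their cost. So no message is sent at $t$, and backward induction applies.

In a pure equilibrium, play in the bad state is deterministic. A player who observes any departure from it becomes certain and stops writing. Along this play, each player's index is nonincreasing and has a limit $Y_\infty$. If she should write at $t$, she can instead stop writing, ignore all messages, and keep the same allocation until her own breakthrough. This saves at least $c/s$ and raises the rest of her loss by at most $Y_{t-}-Y_\infty$, which tends to zero. Hence there is a date after which nobody writes. ∎

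Say that an equilibrium is *revealing* if, whenever a player $i$ writes at a date $t$, her message and the earlier messages determine $x_i(t)$. This holds in particular if every message carries a record. The next proof applies to any set of messages, and so it answers the question of MM for messages with a fixed cost.

**Proposition 2 (Revealing equilibria).** *Let $N=2$ and $c>0$. Almost surely, no message is sent in a revealing Nash equilibrium.*

*Proof of Proposition 2.* Represent the two mixed strategies by independent random seeds. Until the first breakthrough, play is the function of the seeds that occurs in the bad state. Suppose that player $i$ writes with positive probability. She then also does so under the bad-state law $P_0$.

Let $\mu$ be the essential infimum under $P_0$ of $e^{-x_i(t)}$ over the dates at which she writes. Given $\eta>0$, choose a date $t$ such that the event
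$$A=\{i\text{ writes at }t\text{ and }e^{-x_i(t)}<\mu+\eta\}$$
has $P_0(A)>0$. Let $Z$ be the number of messages that the other player $j$ sends after $t$, discounted to $t$. Continuation payoffs before message costs lie in $[0,g]$.

Player $j$ can deviate as follows on $A$, if he has had no breakthrough. He sends nothing after $t$. He draws a copy of $i$'s seed from its law given the messages so far. He then takes the actions of the resulting bad-state play until he has a breakthrough.

Given the messages and the absence of breakthroughs, the seeds are independent. Since $x_i(t)$ is known, the law of $i$'s seed is also the same in both states. To evaluate the deviation, we may therefore identify the copy with the true seed. Player $j$'s actions then differ from his equilibrium actions only if $i$ has a breakthrough after $t$ and before one of her later bad-state messages. This has probability at most $p_0E_0[1_A(e^{-x_i(t)}-\mu)]$. Hence
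$$c\,E[1_AZ]\le g\,p_0\,\eta\,P_0(A).$$

Player $i$ can deviate on $A$ by omitting all her messages from $t$ on, and acting as if she had complied and $j$ were silent after $t$. Her actions are unchanged until the date of $j$'s next equilibrium message. Hence
$$c(1-p_0)P_0(A)\le g\,E[1_AZ].$$
The two inequalities are incompatible for small $\eta$. ∎

## 5 Paying to give information: two players

A blank message shows that its sender has had no breakthrough, without showing whether she has tried. This is enough to sustain communication.

**Proposition 3 (Communication between two players).** *There is $\Delta_0>0$, depending only on $r$, with the following property. Let $N=2$, $\Delta<\Delta_0$ and $y_0\ge y_1e^{5\Delta}$. Let $D$ be the largest multiple of $\Delta$ such that $y_0e^{-2D}\ge y_1e^{3\Delta}$. For all sufficiently small $c>0$, there is a symmetric PBE in which the first messages are sent at date $D$, and each player's loss is smaller than $\Lambda(y_0e^{-D})$.*

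For any $y_0>y_1$, this bound converges to $\Lambda(\sqrt{y_0y_1})=\Lambda_2^{\rm pub}(y_0)$ as $\Delta\to0$.

The equilibrium ends with a *conversation*, which is played in rounds of two periods. At the start of each round, each player independently *leaves* with probability $\pi$ and otherwise *stays*.

- A player who stays uses $S$ in both periods. She sends a blank message in the middle of the round, and her record at the end.
- A player who leaves uses $R$ in both periods. She sends a blank message in the middle of the round, and never writes again.

As always, a player who becomes certain stops writing. In particular, a missing blank message proves a breakthrough. A new round starts if both blank messages have arrived, followed by two records showing no experimentation in the round. Otherwise both players go on alone.

**Lemma 4.** *There is $\Delta_0>0$, depending only on $r$, such that the following holds if $\Delta<\Delta_0$ and the common index $y$ lies in $[y_1e^{3\Delta},y_1e^{5\Delta}]$. There is $\zeta>0$ such that, for all sufficiently small $c$, the conversation is an equilibrium for some $\pi\in(0,1/2)$, with loss at most $\Lambda(y)-\zeta$.*

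*Proof.* Let $\gamma=e^{-\Delta}$, $\delta=e^{-r\Delta}$ and $\phi=1-\pi+\pi\gamma$. The opponent's blank message has likelihood ratio $\phi$. By the end of the round, the ratio for the whole round is 1 if his record arrives and $\gamma$ if it does not. In the bad state, these events have probabilities $1-\pi$ and $\pi$.

Staying is the only way to qualify for the next round. Consider any other plan that includes the blank message. The player could only gain from being told at the outset whether her opponent leaves and whether he succeeds in the first period. Her index when she writes is at least $\gamma y$. Her loss is therefore at least
$$C=(1-\pi)\Lambda(y)+\pi\Lambda(\gamma y)+\delta m(\gamma y).$$
Leaving attains this bound: since $\gamma^3y\ge y_1$, she would use $R$ in both periods even with that information.

A plan without the blank message brings her only the opponent's blank message. Its loss is at least $\Lambda(\phi y)$, by Lemma 2(a).

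Finally, staying, with a loss $F$ from the next round on, gives the loss
$$\Phi(F)=(1-\delta)y+\delta(1-\delta)\phi y+\delta^2\big[\pi\Lambda(\gamma y)+(1-\pi)F\big]+\delta m(y)+\delta^2m(\phi y).$$

Let $f(\pi)$ be the value of $\Phi(C)-C$ when $c=0$. Then $f(0)=(1-\delta^2)(y-\Lambda(y))>0$. For $z\le y_1e^{5\Delta}$ we have $\Lambda(z)=z+O(\Delta^2)$, with a constant depending only on $r$. Therefore
$$f(\pi)=\pi(1-\gamma)y\big[1-\delta-\delta^2(1-\pi)\big]+O(\Delta^2),$$
and $f(1/2)=-y_1\Delta/4+O(\Delta^2)$. Choose $\Delta_0$ so that this is negative.

Given $\Delta$ and $y$, choose $\pi_0>0$ such that $f>0$ on $[0,\pi_0]$. For all small $c$, the intermediate value theorem gives $\pi\in(\pi_0,1/2)$ with $\Phi(C)=C$. By strict concavity, $\Lambda(\phi y)-(1-\pi)\Lambda(y)-\pi\Lambda(\gamma y)$ has a positive minimum $2\zeta$ over $\pi\in[\pi_0,1/2]$. For small $c$ we thus have
$$C\le\Lambda(\phi y)-\zeta\le\Lambda(y)-\zeta.$$

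The loss of a best response solves $F=\min\{C,\Phi(F)\}$. The loss of the prescribed strategy solves $F=\pi C+(1-\pi)\Phi(F)$. Since $\Phi$ is a contraction with fixed point $C$, both equal $C$. ∎

*Proof of Proposition 3.* Both players use $R$ on $[0,D]$ and then send their records. If both records are in order, they start the conversation at the index $y=y_0e^{-2D}$. Each player's loss is at most
$$1-e^{-rD}+e^{-rD}\big(\Lambda(y)-\zeta+m(y_0e^{-D})\big).$$
For small $c$ this is smaller than $1-e^{-rD}+e^{-rD}\Lambda(y)$, which equals $\Lambda(y_0e^{-D})$ by Lemma 1(b). A player who does not send the required record receives only her opponent's message at $D$. By Lemma 2(a), her loss is at least $\Lambda(y_0e^{-D})$. Lemmas 3 and 4 complete the proof. ∎

## 6 Paying to give information: three or more players

**Proposition 4 (Efficiency).** *Let $N\ge3$, $p_0\in(0,1)$ and $\eta>0$. For every sufficiently small $\Delta$ there is $\bar c>0$ such that, for every $c\in(0,\bar c)$, there is a PBE in which each player's loss, message costs included, is at most $\Lambda_N(y_0)+\eta$.*

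### 6.1 The protocol

Players $1,\dots,N-1$ are the *members* of a club. Player 1 is the *broker*, player 2 the *finisher*, and player $N$ the *outsider*. The parameters are three dates $u=M\Delta<T<T'=T+K\Delta$, a probability $q$, and a number $b\ge2$. Let
$$\varepsilon=\frac{1-e^{-u}}{b-e^{-u}},\qquad\text{so that}\qquad\varepsilon b=\varepsilon+(1-\varepsilon)(1-e^{-u}).\tag{2}$$

- **The club.** Each member uses $R$ on $[0,T]$, and sends her record to the list of the other members at the dates $u,u+\Delta,\dots,T$. The finisher goes on using $R$ until $T'$, and then sends them her record once more.

- **The outsider.** At time 0 she drops out with probability $\varepsilon$, in which case she never writes. Otherwise she uses $R$ on $[0,T-\Delta]$, and sends her record to the broker alone at the dates $u,\dots,T-\Delta$.

- **The broker.** If the outsider's first record arrives, the broker is *ordinary*. She then sends her own record to the outsider, in separate messages, at the dates $u+\Delta,\dots,T-2\Delta$. If it does not arrive, the broker is *hopeful*, and the private correspondence between these two players ends.

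- **The coin.** With probability $q$, whether she is ordinary or hopeful, the broker adds the outsider to the list of her club messages at $T-\Delta$ and $T$. The finisher adds the outsider at $T'$ if and only if the broker did.

- **The invitation.** A hopeful broker uses $R$ until $T'+\Delta$, and then sends her record to the finisher alone. We call this message the invitation. The finisher uses $S$ on $[T',T'+\Delta]$. If the invitation arrives, the two of them play the equilibrium of Proposition 3.

These instructions apply until a player becomes certain that $R$ is good. Where none applies, she sends nothing and allocates her resource optimally, given the messages she may still receive.

Up to date $T'+\Delta$, a missing message makes the player who expected it certain, with three exceptions: the outsider's first record, the outsider's copy of the broker's message at $T-\Delta$, and the invitation.

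By (2), the outsider's silence at $u$ multiplies the broker's index by $b$. After an invitation, the broker and the finisher therefore share the index
$$y^+=b\,y_0\,e^{-(N-1)T-(2K+1)\Delta}.$$

The finisher's extra $K$ periods of work reward everybody else for complying to the end. She is rewarded in turn by the news about the outsider's first $M$ periods, which the broker has kept to herself. The coin makes the outsider indifferent about dropping out.

### 6.2 Best responses

*Proof of Proposition 4.* If $y_0\le y_N$, it is an efficient equilibrium for everybody to use $S$ and stay silent. Assume that $y_0>y_N$.

We call *gross loss* the loss without the cost of the messages sent up to date $T'+\Delta$. Once $\Delta$ and $b$ are fixed, the cost of the prescribed messages up to that date is $O(c)$, conditionally on any history. Hence a deviation that raises the gross loss by a margin independent of $c$ is unprofitable for small $c$.

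**Step 1: constants.** For $\nu\in(N-1,N)$, define
$$T_0=\frac1N\ln\frac{y_0}{y_\nu},\qquad L^*=1-e^{-rT_0}(1-y_\nu).$$
Fix $\nu$ so close to $N$ that $T_0>0$ and $L^*<\Lambda_N(y_0)+\eta$. By Lemma 1(b), applied with exponent $N$, the number $\sigma=(\Lambda(y_0)-L^*)/3$ is positive. Choose integers $K$, and then $M$, such that
$$\sigma y_\nu K>4Ne^{rT_0},\qquad \tfrac12My_\nu-rK>4Ne^{rT_0}.\tag{3}$$

Let $T$ be the last date not exceeding $T_0$. The remaining parameters are chosen in the order $\Delta,b,c,q$. All our requirements that $\Delta$ be small are uniform in $b\ge4/y_\nu$ and $q\in[\sigma,1]$. We take $\Delta<\Delta_0$ so small that $u+3\Delta<T$ and $y^+\ge2\ge y_1e^{5\Delta}$. We always take $c$ small enough for Proposition 3 to apply at $y^+$. By (2),
$$\varepsilon\le u,\qquad 1-e^{-u}\le\varepsilon b\le2u.$$

**Step 2: beliefs.** Let $\psi(v)=(1-\varepsilon)e^{-v}+\varepsilon b$, so that $\psi(u)=1$. If everybody complies and no breakthrough occurs, the indices after the messages of a date $t\in[u,T]$ are as follows.

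| Player | $Y_t/y_0$ |
|---|---|
| Ordinary broker | $\exp(-(N-1)t-\min\{t,T-\Delta\})$ |
| Other member | $e^{-(N-1)t}\,\psi(\max\{u,t-\Delta\})$ |
| Participating outsider, $t>u$ | $\exp(-t-\hat t-(N-2)(\hat t-\Delta))$, with $\hat t=\min\{t,T-2\Delta\}$ |

For $t>T-2\Delta$, the last line is the index the outsider would have if she used $R$ until $t$ and ignored the messages after $T-2\Delta$.

As $\Delta\to0$, each $Y_T$ converges to $y_\nu<y_1$, and $-\psi'/\psi$ converges to 1 uniformly on $[0,T_0]$. Moreover, $Y_T\ge y_0e^{-NT}\ge y_\nu$. For small $\Delta$, each line of the table therefore satisfies
$$y_\nu\le Y_T<y_1e^{-\Delta},\qquad Y_Te^{\nu(T-t)}\le Y_te^{2N\Delta}.\tag{4}$$

**Step 3: the loss from complying.** Let $\tau=T-t$. We claim that the gross loss from date $t$ of each player in the table is at most
$$1-e^{-r\tau}+e^{-r\tau}Y_T-4N\Delta.\tag{5}$$

Consider first a player other than the finisher. She can use $R$ until $T$ and $S$ afterwards, switching back to $R$ at $T'$ if she then expects the finisher's record and it is missing. She is on the list for that record with probability at least $q$. Valued at date $T$, this switch reduces her loss by at least
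$$q\,y_\nu e^{-rK\Delta}(1-e^{-K\Delta})\ge\sigma y_\nu K\Delta+o(\Delta).$$

Now consider the finisher. Her extra work adds at most $rK\Delta$ to her loss at date $T$. The invitation has probability $\varepsilon$ in the bad state. It lowers her continuation loss from $y^+$, the loss of using $S$ forever, to less than $\Lambda(y^+)<1\le y^+/2$. Her net gain at date $T$ is thus at least
$$\tfrac12e^{-r(K+1)\Delta}\varepsilon y^+-rK\Delta\ge\big(\tfrac12My_\nu-rK\big)\Delta+o(\Delta).$$

By (3), both gains exceed $4Ne^{rT_0}\Delta$ for small $\Delta$. This proves (5).

Seen from time 0, the gross loss of each member and of the participating outsider is at most $1-e^{-rT}+e^{-rT}Y_T+\varepsilon$. The term $\varepsilon$ accounts for the hopeful broker, whose gross loss is below 1. The bound converges to $L^*$. Hence, for small $\Delta$ and then small $c$, the loss $L$ from complying satisfies
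$$L<\min\{L^*+\sigma,\ \Lambda_N(y_0)+\eta\}.\tag{6}$$

**Step 4: stopping early.** Say that a player other than the broker *defaults* at the first date at which she fails to send a prescribed record. Say that the broker defaults at the first date up to $T$ at which her record is not that of continuous use of $R$, whatever messages she has sent. The outsider's failure to write at $u$ is left for Step 7.

Suppose that a member defaults at $u$, or the outsider at $u+\Delta$. She takes this decision before receiving any information, and she can learn only about experiments made before $u+\Delta$. By Lemmas 1(a) and 2(a), her loss is at least $\Lambda(y_0)-N(u+\Delta)$. For small $\Delta$ this exceeds $L^*+2\sigma$, so by (6) the deviation is unprofitable.

Suppose next that a player in the table defaults at a later date $t+\Delta$. Up to $t$ she has used $R$, so the integrand in (1) is unchanged. After $t+\Delta$ she receives nothing:

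- if she is a member, the club stops writing;
- if she is the broker, the outsider stops too;
- if she is the outsider, the broker stops, and so the finisher does not write at $T'$.

The same holds, with $t=T$, for a finisher who defaults at $T'$. Apart from the effect of her own later experiments, the defaulter's index thus never falls below $Y_te^{-N\Delta}$. By Lemma 2(a), (4) and Lemma 1, her gross loss from $t$ is at least
$$\Lambda(Y_te^{-N\Delta})\ge\Lambda(Y_Te^{\nu\tau})-3N\Delta\ge1-e^{-r\tau}+e^{-r\tau}Y_T-3N\Delta.$$
This exceeds (5) by the margin $\Delta$.

**Step 5: the ordinary broker.** Suppose that she uses $R$ until $T$. She may still omit messages, or send an invitation. Let $H(z)$ be her least loss from $T$ on when her index is $z$, the finisher's last record is due, and she does not invite. The function $H$ is nondecreasing, and by Lemma 2(b),
$$H(z)=z\big[1-e^{-rK\Delta}(1-e^{-K\Delta})\big]\qquad\text{for }z\le y_1.$$
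Complying gives her $H(Y_T)$. If she omits a club message, the finisher neither writes at $T'$ nor accepts an invitation, and her loss from $T$ is at least $Y_T$. If she omits a private message, she loses at least one period of the outsider's record. Without an invitation, her loss from $T$ is then at least $H(Y_Te^{\Delta})=e^\Delta H(Y_T)$. Both margins are independent of $c$.

To send an acceptable invitation, she must use $R$ on $[T,T']$. If no message reached her after $T'$, Lemma 2(b) shows that her loss from $T$ would be at least $H(Y_T)+\kappa$, for some $\kappa>0$ independent of $b$, $c$ and $q$. This remains true if omissions have raised her index.

After an invitation, the finisher stays silent for the time $D$ given by Proposition 3 at the index $y^+$. Since $\Lambda<1$, messages received after this delay can lower the broker's loss by at most $e^{-rD}$. As $b\to\infty$, we have $y^+\to\infty$ and $D\to\infty$. We now fix $b$ so large that $e^{-rD}<\kappa/2$. An invitation then raises the ordinary broker's gross loss from $T$ by at least $\kappa/2$.

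**Step 6: the hopeful broker and the finisher's pause.** Let $\tau'=T'+\Delta-u$. Suppose that a hopeful broker sends no acceptable invitation. Messages cannot then bring her index below $y^+e^{\tau'}$, leaving aside her own experiments after $u$. By Lemmas 2(a) and 1(b), her gross loss from $u$ is at least
$$\Lambda(y^+e^{\tau'})=1-e^{-r\tau'}+e^{-r\tau'}\Lambda(y^+).$$
By Proposition 3, complying replaces $\Lambda(y^+)$ with less than $\Lambda(y^+e^{-D})$. The margin is again independent of $c$. Her invitation is accepted only if she has used $R$ throughout and sent all her club messages, so it is optimal for her to do so.

The coin affects neither the broker's costs nor her information, so both kinds of broker are willing to toss it.

The finisher's index at $T'$ is $Y_Te^{-K\Delta}<y_1$. By Lemma 2(b), it is optimal for her to use $S$ on $[T',T'+\Delta]$. After an invitation, Proposition 3 applies.

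**Step 7: the outsider's indifference.** Let $L_{\rm in}(q)$ be the outsider's loss when she participates. Let $L_{\rm out}(q)$ be her least loss among plans that do not send the required record at $u$. Both are minima of affine functions of $q$ with bounded coefficients, and hence are continuous.

With probability $1-q$, an outsider who drops out receives no message at all. By (6),
$$L_{\rm out}(\sigma)\ge(1-\sigma)\Lambda(y_0)\ge L^*+2\sigma>L_{\rm in}(\sigma).$$

If $q=1$, she can drop out and still use $R$ until $T-\Delta$. After the broker's message at that date, she has the same index as a participant, and she faces the same future messages. By (1) she obtains the same gross loss, while paying for no message. Hence $L_{\rm out}(1)<L_{\rm in}(1)$.

There is therefore $q\in(\sigma,1)$ with $L_{\rm out}(q)=L_{\rm in}(q)$. For this $q$, dropping out with probability $\varepsilon$ is optimal.

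The protocol is thus a best response for every player. Lemma 3 makes it a PBE, and (6) bounds every player's loss. ∎

## 7 Welfare results

With three or more players, making senders pay can yield higher payoffs than free public observation whenever experimentation is socially worthwhile.

**Proposition 5 (Comparison with public observation).** *Let $N\ge3$ and $y_0>y_N$. For sufficiently small $\Delta$, and then sufficiently small $c>0$, there is a PBE in which every player's loss is smaller than $\Lambda_N^{\rm pub}(y_0)$.*

*Proof of Proposition 5.* If everybody uses $R$ until the index reaches $z\le y_0$, the loss is $1-(1-z)(z/y_0)^{r/N}$. This is uniquely minimized at $z=y_N$, whereas $\Lambda_N^{\rm pub}(y_0)$ corresponds to $z=\min\{y_0,y_1\}$. Apply Proposition 4 with $\eta<\Lambda_N^{\rm pub}(y_0)-\Lambda_N(y_0)$. ∎

MM trace the absence of communication to the absence of an encouragement effect. Proposition 4 restores both. If $y_N<y_0\le y_1$, an isolated player never experiments, and by Proposition 1 nobody does in a pure equilibrium. In the equilibrium of Section 6, all the players experiment at full intensity until nearly the planner's stopping time, except that the outsider drops out with a small probability.

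## 8 Discussion

**Two players.** We do not know whether two players can approach the first best. The construction of Section 6 needs the broker to be unsure about somebody other than the finisher. Proposition 3 gives only a lower bound on the best two-player payoff.

**Dates and costs.** The threshold $\bar c$ depends on $\Delta$, and our proof makes it very small. Since unscheduled messages are discarded, the equilibria survive, with the same $\bar c$, when further communication dates are added. The period $\Delta$ can thus be read as a calendar that the players adopt.

**Type of messages.** Both kinds of message are used. Records enforce effort, and blank messages sustain the conversation. By Proposition 2, a two-player conversation cannot be built from records alone. Our positive results do not cover purely unverifiable messages. Nor do they contradict the results of MM, which concern Markov strategies and a flow cost of displaying current play.

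**Beliefs off the path.** Because a false record is fined rather than impossible, a recipient may regard an unexpected record as an accident. Lemma 3 uses this, and we make no claim about refinements that exclude such beliefs. If false records are impossible, our protocols remain Nash equilibria with the same payoffs.

## References

[1] Barnea I., Schlisselberg O., Mansour Y., (2026), Collaborating in multi-armed bandits with strategic agents, arXiv:2605.13145.

[2] Bimpikis K., Drakopoulos K., (2014), Disclosing information in strategic experimentation, working paper.

[3] Bolton P., Harris C., (1999), Strategic experimentation, *Econometrica*, 67, 349-374.

[4] Che Y.-K., Hörner J., (2018), Recommender systems as mechanisms for social learning, *Quarterly Journal of Economics*, 133, 871-925.

[5] Heidhues P., Rady S., Strack P., (2015), Strategic experimentation with private payoffs, *Journal of Economic Theory*, 159, 531-551.

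[6] Hörner J., Klein N., Rady S., (2022), Overcoming free-riding in bandit games, *Review of Economic Studies*, 89, 1948-1992.

[7] Keller G., Rady S., Cripps M., (2005), Strategic experimentation with exponential bandits, *Econometrica*, 73, 39-68.

[8] Marlats C., Ménager L., Strategic communication in exponential bandit problems, working paper. (The copy used has no title page; authors and title are given from memory.)

[9] Marlats C., Ménager L., (2021), Strategic observation with exponential bandits, *Journal of Economic Theory*, 193, 105232.

[10] Renault J., Solan E., Vieille N., (2025), Strategic experimentation with private payoffs, arXiv:2512.06180.

[11] Rosenberg D., Solan E., Vieille N., (2013), Strategic information exchange, *Games and Economic Behavior*, 82, 444-467.

[12] Sekiguchi T., (1997), Efficiency in repeated prisoner's dilemma with private monitoring, *Journal of Economic Theory*, 76, 345-361.
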